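# Smoothed complexity of reaching superlinear convergence in nonlinear semidefinite programming without nondegeneracy assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** Primal-dual interior point methods for nonlinear semidefinite programming converge superlinearly from points close enough to a solution that satisfies second order sufficiency, strict complementarity and nondegeneracy. We bound the work needed to find such a starting point when none of these conditions is assumed and the problem may be nonconvex. We assume $C^5$ data, a bounded feasible set with one known point, and a quantitative Mangasarian-Fromovitz condition. The linear term of the objective and the constant terms of the constraints receive Gaussian perturbations. Their standard deviation $\sigma$ is at most an inverse polynomial in the dimension and in the constants of the assumptions. With high probability, a randomized algorithm finds an interior point from which the unscaled Newton method converges superlinearly to a strict local minimizer of the perturbed problem. It uses $(1/\sigma)^{q^{o(1)}}$ real-number operations, where $q$ is the dimension of the constraint space. Accuracy $\varepsilon$ then costs $O(\log\log(1/\varepsilon))$ Newton steps.

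**Keywords** Nonlinear semidefinite programming · Primal-dual interior point method · Superlinear convergence · Smoothed analysis

**Mathematics Subject Classification** 90C22 · 90C26 · 90C51 · 90C60

## 1 Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad\text{subject to } g(x)=0,\ \ X(x)\succeq0. \tag{1}$$

Here $g$ takes values in $\mathbf R^m$, and $X$ takes values in the space $\mathbf S$ of symmetric matrices of order $p\ge1$ with a prescribed block diagonal pattern. We put $q=m+\dim\mathbf S$ and $N=n+q$. No convexity is assumed. Affine data give linear SDP, and blocks of order one give ordinary nonlinear programming.

Yamashita, Yabe and Harada [24] gave a globally convergent primal-dual interior point method for (1). Yamashita and Yabe [23] proved that its Newton iteration converges superlinearly from suitably centered points near a solution that satisfies second order sufficiency, strict complementarity and nondegeneracy. Okuno treated further search directions [17] and constructed the central path without nondegeneracy [18]. Fast local convergence under weaker conditions is known for semismooth Newton methods [13] and for interior point methods in linear SDP [15].

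These theorems do not bound the work that precedes the fast phase. Global complexity bounds for nonconvex SDP, such as that of Arahata, Okuno and Takeda [3], concern approximate stationary points and grow as a power of the inverse tolerance. There are also worst-case obstacles. Finding a KKT point of a quadratic function on a box is CLS-complete [11], and finding a local minimizer of a quadratic function on a polytope is NP-hard [1].

The three regularity conditions are usually justified by their genericity [2,9,19]. Smoothed analysis [20] is the quantitative form of this argument. It has been carried out for the termination phase of linear programming [21] and for low-rank methods in linear SDP [7]; see also [26]. Cortild and Cartis [8] studied the smoothed complexity of gradient, regularized Newton and Gauss–Newton methods. A nonconvex problem (1), however, can have exponentially many KKT points. Estimates of the distance to the ill-posed instances, in the manner of [6,25], treat all of them at once and lose a factor exponential in the dimension.

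We study the problem

$$\text{minimize } f(x)+c^Tx\qquad\text{subject to } g(x)+b=0,\ \ X(x)+B\succeq0, \tag{2}$$

where $\theta=(c,b,B)$ is Gaussian with a polynomially small standard deviation $\sigma$. The perturbation is part of the input and is not chosen by the algorithm. We assume that (1) has $C^5$ data and a bounded feasible set with a known point, and that it satisfies a quantitative Mangasarian-Fromovitz constraint qualification (MFCQ). Theorem 2 shows that, with high probability,

$$(1/\sigma)^{O\left(64^{\sqrt{\log_2q}}\right)}\ \text{ operations}\quad\text{and}\quad O(\log\log(1/\varepsilon))\ \text{ Newton steps}$$

yield a point within distance $\varepsilon$ of a strict local minimizer of (2). All three regularity conditions hold at this minimizer. If $1/\sigma$ is polynomial in $N$, the first term is $\exp(N^{o(1)})$. For fixed $q$ it is polynomial. We know of no published subexponential bound of this kind for general nonlinear constraints, even without matrix inequalities. The result is asymptotic, and the first phase is not meant as a practical method.

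The proof counts the small singular values of the Jacobian used in [23]. Its main tool is a Bézout-type bound whose exponent is this count, in place of the number of unknowns (Lemma 3). This bound implies that, once $x$ is confined to a small ball, fresh noise divides the count by a large factor at a finer threshold (Theorem 1). The multipliers need not be confined. A random walk of the data confines $x$ and supplies fresh noise on several scales at once.

Several ideas are borrowed. Estimating near-critical values through polynomial approximation and Bézout's theorem is due to Yomdin [25]. The confinement argument is a dynamic form of the isolation principle for random objectives [4], and the gradually revealed linear term resembles stochastic localization [10]. Our merit function is a matrix form of the interior $\ell_1$-penalty function of [14].

Section 2 fixes the optimality conditions and notation, and Sect. 3 states the algorithm. Section 4 contains the assumptions and two preliminary lemmas. Section 5 studies the Jacobian under random perturbation. The complexity theorem is proved in Sect. 6.

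## 2 Optimality conditions and notations

The space $\mathbf S$ carries the inner product $\langle X,Z\rangle=\operatorname{tr}(XZ)$. We use orthonormal coordinates and Euclidean norms in all spaces, and operator norms for derivatives. Eigenvectors of elements of $\mathbf S$ are always chosen block by block. We write $X\circ Z=(XZ+ZX)/2$, $\mathcal A(x)=X'(x)$, $G=(g,X)$ and $\lambda=(y,Z)$. Thus $G'(x)^*\lambda=\nabla g(x)y+\mathcal A^*(x)Z$.

For $w=(x,y,Z)$, the Lagrangian of (2) is

$$L(w)=f(x)+c^Tx-\langle\lambda,G(x)+(b,B)\rangle .$$

Following [23], we set

$$r_S(w,\mu)=\begin{pmatrix}\nabla_xL(w)\\ g(x)+b\\ (X(x)+B)\circ Z-\mu I\end{pmatrix}$$

and denote its Jacobian in $w$ by $J_S(w)$. A point $w$ is *interior* if $X(x)+B\succ0$ and $Z\succ0$. It is a *KKT point* if these matrices are positive semidefinite and $r_S(w,0)=0$.

Let $w^*$ be a KKT point and put $X^*=X(x^*)+B$. We call $w^*$ *regular* if the following hold.

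(R1) Strict complementarity: $X^*+Z^*\succ0$.

(R2) Nondegeneracy: if $(\Delta y,\Delta Z)\in\mathbf R^m\times\mathbf S$ satisfies $G'(x^*)^*(\Delta y,\Delta Z)=0$ and $X^*\Delta Z=0$, then it is zero.

(R3) Second order sufficiency: if $u\ne0$, $\nabla g(x^*)^Tu=0$, and $D=\mathcal A(x^*)u$ vanishes as a bilinear form on $\ker X^*$, then

$$u^T\nabla_x^2L(w^*)u+2\operatorname{tr}\big(D(X^*)^\dagger DZ^*\big)>0. \tag{3}$$

Here $\dagger$ denotes the Moore-Penrose inverse. For a single block, these are assumptions (A2)–(A4) of [23]. They imply quadratic growth, so $x^*$ is a strict local minimizer [5,19].

A slack matrix makes the Jacobian independent of $\theta$. For $v=(x,y,S,Z)$, define

$$F_1(v)=\big(\nabla f(x)-G'(x)^*\lambda,\ g(x),\ X(x)-S\big),\qquad F(v)=\big(F_1(v),\ S\circ Z\big).$$

The map $F$ acts on a space of dimension $\nu=N+\dim\mathbf S\le2N$. Its *numerical corank* at threshold $h$ is

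$$d(v,h)=\text{the number of singular values of }F'(v)\text{ that are at most }h.$$

By taking $\Delta S=\mathcal A(x)\Delta x$, we see that the smallest singular values satisfy

$$\sigma_{\min}(J_S(w))\ge\sigma_{\min}\big(F'(x,y,X(x)+B,Z)\big). \tag{4}$$

## 3 Algorithm for finding a regular KKT point

The algorithm receives problem (2), a point $x_{\rm init}$, the number $\sigma$, and the bound $\Lambda$ of Sect. 4. Let $r_0\ge16$ be a sufficiently large absolute constant. Put

$$Q=\lceil1/\sigma\rceil,\qquad r=\big\lceil r_0\,2^{\sqrt{\log_2q}}\big\rceil,$$

and let $J$ be the least integer with $r^J>3q$. The other parameters are

$$\begin{gathered}h_j=Q^{-r^216^j}\quad(0\le j\le J),\qquad \mu=h_J^8,\qquad \delta=\mu^7,\qquad \kappa=Q^{-10},\qquad \rho=\Lambda^3,\\ T=Q^{-6}\delta^{-2},\qquad \beta_j=h_{j-1}^6,\qquad t_j=\beta_j\delta^{-2}\quad(1\le j\le J).\end{gathered}$$

The integers $t_j$ divide $T$, and

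$$J\le\sqrt{\log_2q}+2,\qquad 16^J\le48q. \tag{5}$$

On the set $\mathcal D=\{\lambda: |y_i|<\rho\text{ for all }i,\ 0\prec Z\prec\rho I\}$, consider the nonnegative barrier

$$\omega(\lambda)=-\sum_i\log(1-y_i^2/\rho^2)-\log\det(Z/\rho)-\log\det(I-Z/\rho).$$

Our merit function is

$$\phi(x,\theta)=f(x)+c^Tx+\Pi\big(G(x)+(b,B)\big),\qquad \Pi(e)=\max_{\lambda\in\mathcal D}\{-\langle\lambda,e\rangle-\mu\omega(\lambda)\}.$$

The maximizer $\lambda(x,\theta)=(y,Z)$ is determined by

$$g_i(x)+b_i=-\frac{2\mu y_i}{\rho^2-y_i^2},\qquad X(x)+B=\mu Z^{-1}-\mu(\rho I-Z)^{-1}. \tag{6}$$

It is computed from one eigenvalue decomposition and scalar quadratic equations. Derivatives of $\phi$ are taken in $x$, and $\nabla\phi(x,\theta)=\nabla_xL(x,\lambda(x,\theta))$.

**Algorithm smoothedSDPIP**

**Step 0.** (Initialize) Draw independently an integer $K$ uniform on $\{T+1,\dots,2T\}$, vectors $\xi_k\sim\mathrm N(0,\delta^2I_n)$, and vectors $\zeta_{j,i}\sim\mathrm N(0,I_N)$. Define

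$$\zeta_k=\sum_{j=1}^J\beta_j\,\zeta_{j,\lfloor k/t_j\rfloor},\qquad \theta_k=\theta^\circ+(\xi_1+\dots+\xi_k,0,0)+\zeta_k,$$

where $\theta^\circ$ is chosen so that $\theta_K=\theta$. Start a list with the single point $x_{\rm init}$, and set $k=0$.

**Step 1.** (Select) Let $x_k$ be the first point of the list that minimizes $\phi(\cdot,\theta_k)$ over the list. If $k=K$, go to Step 3.

**Step 2.** (Trial points) Choose, by a fixed measurable rule, a unit eigenvector $u_k$ for the smallest eigenvalue of $\nabla^2\phi(x_k,\theta_k)$. Append to the list those of the points

$$x_k-\mu^2\nabla\phi(x_k,\theta_k),\qquad x_k\pm\frac{\delta}{2\kappa}u_k$$

whose norm is at most 2. Increase $k$ by one and return to Step 1.

**Step 3.** (Newton steps) Set $w_0=(x_K,\lambda(x_K,\theta))$ and $\mu_0=\mu$. For $i=0,1,\dots$, compute

$$\mu_{i+1}=\mu_i^{3/2},\qquad w_{i+1}=w_i-J_S(w_i)^{-1}r_S(w_i,\mu_{i+1}).\qquad\square$$

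Step 3 is the unscaled Newton method of [23] with a fixed rule for the barrier parameter. Steps 0–2 use only the data of (2) and the known shifts $\theta_k-\theta$, so $\theta$ itself need not be known.

We work in the real-number model. An *operation* is an arithmetic operation, a comparison, a square root, a logarithm, a random draw, a symmetric eigenvalue decomposition, or an evaluation of the data and their first two derivatives.

## 4 Preliminaries for the analysis

Let $\mathcal K=\{0\}\times\{X\in\mathbf S:X\succeq0\}$. The following assumptions are in force from now on, with a constant $\Lambda\ge\max\{N,100\}$.

**Assumptions**

(B1) The functions $f$ and $G$ are $C^5$ on the ball $\|x\|\le2$. There they and their derivatives up to order five have norm at most $\Lambda$.

(B2) The set $\mathcal N=\{x:\|x\|\le2,\ \operatorname{dist}(G(x),\mathcal K)\le1/\Lambda\}$ lies in the unit ball. The point $x_{\rm init}\in\mathcal N$ is feasible for (1).

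(B3) For $x\in\mathcal N$ and $\lambda=(y,Z)$ with $Z\succeq0$,
$$\|\lambda\|\le\Lambda\big(\|G'(x)^*\lambda\|+\max\{\langle\lambda,G(x)\rangle,0\}\big).$$

(B4) $\theta\sim\mathrm N(0,\sigma^2I_N)$ with $0<\sigma\le\Lambda^{-4}$. $\square$

Assumption (B3) is the dual form of MFCQ with a modulus. Suppose that the data are $C^5$ and that the feasible set is nonempty, bounded and satisfies MFCQ at each point. After a rescaling of $x$, compactness gives (B1)–(B3) for all large $\Lambda$.

For convex constraints the modulus is explicit. Let $g$ be affine with $\|\nabla g\,y\|\ge a\|y\|$, let $X$ be matrix concave, and let $X(x_{\rm init})\succeq aI$ with $a>0$. Then

$$a\operatorname{tr}Z\le\langle\lambda,G(x)\rangle+2\|G'(x)^*\lambda\|,\qquad a\|y\|\le\|G'(x)^*\lambda\|+\|\mathcal A^*(x)Z\|.$$

Hence (B3) holds with a modulus polynomial in $1/a$ and the bound on $\mathcal A$, however degenerate the boundary of the feasible set is.

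The letter $C$ denotes absolute constants that do not depend on $r_0$. We write $a\lesssim b$ for $a\le Q^Cb$, and $O_Q(b)$ for a quantity of norm $\lesssim b$. Note that $Q\ge\Lambda^4$. Since $h_j\le Q^{-r_0^2}$, any fixed positive power of $h_j$ absorbs a factor $Q^C$ when $r_0$ is large. We use this without further mention.

**Lemma 1** *Let $\|x\|\le2$ and $\lambda(x,\theta)=(y,Z)$.*

*(i) We have $|\phi(x,0)|\le Q^2/2$, and $\phi(x,\cdot)$ is $Q$-Lipschitz. Moreover,*
$$\|\nabla^2\phi\|\le\mu^{-2},\qquad \|\nabla^3\phi\|\le\mu^{-3},\qquad\|\partial\lambda/\partial x\|\le\mu^{-2}.$$
*If $\nabla g(x)^Tu=0$ and $D=\mathcal A(x)u$, then*
$$u^T\nabla^2\phi(x,\theta)u\le u^T\nabla_x^2L(x,y,Z)u+\mu^{-1}\operatorname{tr}(ZDZD). \tag{7}$$

*(ii) If $\|\theta\|\le\Lambda^{-2}$ and $\phi(x,\theta)\le\phi(x_{\rm init},\theta)$, then $x\in\mathcal N$. If also $\|\nabla\phi(x,\theta)\|\le\mu^5$, then $\|\lambda(x,\theta)\|\le2\Lambda^2$.*

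*Proof* For $e\in\mathbf R^m\times\mathbf S$, let $\ell(e)$ be the $\ell_1$-norm of its vector part plus the sum of the moduli of the negative eigenvalues of its matrix part. Then $\operatorname{dist}(e,\mathcal K)\le\ell(e)\le\sqrt q\operatorname{dist}(e,\mathcal K)$. The maximum of $-\langle\lambda,e\rangle$ over the closure of $\mathcal D$ equals $\rho\ell(e)$. Let $\lambda^*$ attain it. At $(1-\mu)\lambda^*+\mu(0,\rho I/2)$ we have $\omega\le2q\log(2/\mu)$. Using this point in the definition of $\Pi$ gives

$$\rho\ell(e)-1\le\Pi(e)\le\rho\ell(e)\qquad\text{for }\|e\|\le2\Lambda. \tag{8}$$

The first two claims of (i) follow from (8) and $\|\nabla\Pi\|\le\rho\sqrt q$.

The function $\omega$ is self-concordant and $\nabla^2\omega\succeq\rho^{-2}I$. Its conjugate $\omega^*$ is therefore self-concordant [16, Sect. 2.4], with $\|\nabla^2\omega^*\|\le\rho^2$ and $\|\nabla^3\omega^*\|\le2\rho^3$. The derivative bounds follow from $\Pi(e)=\mu\omega^*(-e/\mu)$. The Hessian $\nabla^2\Pi=(\mu\nabla^2\omega)^{-1}$ does not couple $y$ and $Z$, and the $Z$-block of $\nabla^2\omega$ dominates $D\mapsto Z^{-1}DZ^{-1}$. This proves (7).

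Under the hypotheses of (ii), (8) yields
$$\operatorname{dist}(G(x),\mathcal K)\le3\Lambda/\rho+(\sqrt q+1)\Lambda^{-2}\le1/\Lambda .$$
By (6), $\langle\lambda,G(x)\rangle\le p\mu+\Lambda^{-2}\|\lambda\|$. The bound on the gradient gives $\|G'(x)^*\lambda\|\le\Lambda+1$. Thus (B3) implies $\|\lambda\|\le\Lambda(\Lambda+2)+\|\lambda\|/\Lambda$, and so $\|\lambda\|\le2\Lambda^2$. $\square$

Next we consider the $N$-dimensional manifold

$$\mathcal M=\{v:S\succ0,\ Z\succ0,\ S\circ Z=\mu I\},$$

on which $S=\mu Z^{-1}$. In a common eigenbasis, with eigenvalues $s_i$ and $z_i$, the derivative of $S\circ Z$ has the entries

$$\tfrac12(z_i+z_j)\Delta S_{ij}+\tfrac12(s_i+s_j)\Delta Z_{ij}. \tag{9}$$

Its singular values are at least $\sqrt{2\mu}$. For a tangent vector, (9) vanishes, so $\langle\Delta S,\Delta Z\rangle\le0$ and

$$\|\Delta Z-\Delta S\|^2\ge\|\Delta S\|^2+\|\Delta Z\|^2. \tag{10}$$

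Let $x$ be a stationary point of $\phi(\cdot,\theta)$, and put $(y,Z)=\lambda(x,\theta)$ and $S=\mu Z^{-1}$. Then $v\in\mathcal M$, and (6) shows that

$$\theta=\Phi(v):=-F_1(v)-\mu E(\lambda),\qquad E(\lambda)=\Big(0,\ \Big(\frac{2y_i}{\rho^2-y_i^2}\Big)_i,\ (\rho I-Z)^{-1}\Big). \tag{11}$$

For $\|\lambda\|\le\rho/2$ we have $\|E\|\le1$ and $\|E'\|\le1$.

The next lemma treats all causes of near singularity in the same way. Each of them makes a bounded function of $v$ vary much faster than $F_1(v)$. For $\eta>0$, put

$$\Xi(v)=\big(v,\ Y(I+Y^2)^{-1}\big),\qquad Y=\frac{Z-S}{2\eta}. \tag{12}$$

The second component is the real part of $(Y+\mathrm iI)^{-1}$. Its norm is at most $\sqrt p$, and its first two derivatives in $v$ are $O_Q(\eta^{-2})$ everywhere when $\eta\le1$.

**Lemma 2** *Let $0<\eta\le h_0$, and let $v\in\mathcal M$ satisfy $\|x\|\le2$ and $\|v\|\le2Q$. Then the tangent space of $\mathcal M$ at $v$ has a subspace of dimension at least $d(v,\eta^2)/2$ on which*
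$$\|F_1'(v)\Delta v\|\lesssim\eta\,\|\Xi'(v)\Delta v\|.$$

*Proof* Put $k=d(v,\eta^2)$ and $I_0=\{i:s_i+z_i\le\eta\}$. Let $k_0$ be the dimension of the space of matrices in $\mathbf S$ supported on $I_0\times I_0$.

Suppose that $k_0\ge k/2$. Take the tangent vectors with $\Delta x=0$, $\Delta y=0$, and with $\Delta S,\Delta Z$ supported on $I_0\times I_0$. They form a space of dimension $k_0$. The eigenvalues $a_i$ of $Y$ satisfy $|a_i|\le1/2$ for $i\in I_0$. For $i,j\in I_0$, the derivative of the second component of $\Xi$ multiplies $(\Delta Z-\Delta S)_{ij}$ by

$$\frac1{2\eta}\cdot\frac{1-a_ia_j}{(1+a_i^2)(1+a_j^2)}\ge\frac1{5\eta}.$$

By (10), $\|\Xi'\Delta v\|\ge\|\Delta v\|/(5\eta)$. The claim follows because $\|F_1'\|\lesssim1$.

Suppose that $k_0<k/2$. There is a $k$-dimensional space on which $\|F'\Delta v\|\le\eta^2\|\Delta v\|$. Requiring (9) to vanish on $I_0\times I_0$ leaves a subspace of dimension greater than $k/2$. For every other entry, the coefficient vector in (9) has norm at least $\eta/3$. Hence each $\Delta v$ in the subspace lies within $3\eta\|\Delta v\|$ of the tangent space. Orthogonal projection onto the tangent space preserves the dimension of the subspace. On the image, $\|F_1'\Delta v\|\lesssim\eta\|\Delta v\|\le\eta\|\Xi'\Delta v\|$. $\square$

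## 5 Numerical corank of the Jacobian under random perturbation

### 5.1 Counting zeros of small numerical corank

Bézout's theorem bounds the number of nonsingular zeros of $k$ polynomials in $k$ variables by the product of their degrees. We show that for zeros near a low-dimensional affine subspace, only the dimension of the subspace and the number of nearly singular directions enter the exponent.

**Lemma 3** *Let $d\ge1$, $0\le i\le\nu$, and $\Gamma=(P,R):\mathbf R^\nu\to\mathbf R^{\nu-i}\times\mathbf R^i$. Suppose that $P$ is polynomial of degree at most 4. Suppose that $R$ is rational, with a common denominator that has no real zeros, and with numerators and denominator of degree at most $4\nu$. Let $U$ be an affine subspace of dimension at most $d$, and let*
$$M\ge1,\qquad0<h\le1,\qquad0<\alpha\le\tau:=\frac h{200M\nu^2}.$$
*Let $\mathcal Z$ be a set of zeros of $\Gamma$ such that every $v\in\mathcal Z$ has the following properties.*

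*(a) On the unit ball about $v$, we have $\|P'\|,\|P''\|\le M$ and $\|\Gamma'\|,\|\Gamma''\|\le1/\alpha$.*

*(b) At least $\nu-d-i$ singular values of $P'(v)$ are $\ge h$, and $\sigma_{\min}(\Gamma'(v))\ge\alpha$.*

*(c) $\operatorname{dist}(v,U)\le\tau$.*

*Then $|\mathcal Z|\le\big(\nu\log(1/\alpha)\big)^{C(d+i)}$.*

*Proof* Put $k=\min\{\nu,2d+i\}$. We shall eliminate all but $k$ variables. If $k=\nu$, nothing is eliminated, and the objects $z$ and $P_1$ below are absent.

For $k<\nu$, choose the origin and orthonormal coordinates so that $U$ lies in the span of the first $d$ axes. For $v\in\mathcal Z$, the matrix $P'(v)$ without its first $d$ columns has at least $\nu-k$ singular values $\ge h$. It therefore has a square submatrix of order $\nu-k$ whose smallest singular value is at least $h/\nu^2$. Indeed, let the columns of $V$ be its $\nu-k$ leading right singular vectors. Let $V_0$ be a submatrix of $V$ of order $\nu-k$ with largest absolute determinant. By Cramer's rule, the entries of $VV_0^{-1}$ have modulus at most one, so $\sigma_{\min}(V_0)\ge1/\nu$. Selecting the corresponding columns thus loses at most a factor $\nu$. The same argument then selects the rows.

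There are at most $\nu^{2k}$ positions for this submatrix. We fix one and count the zeros for which it has the stated property. Write $v=(u,z)$, where $z$ corresponds to the selected columns and $u\in\mathbf R^k$. Let $P_1$ consist of the selected components of $P$, and let $\Gamma_2$ consist of the other $k$ components of $\Gamma$.

Let $v^*=(u^*,z^*)$ be one of these zeros. By (c), $\|z^*\|\le\tau$. Within distance $100\tau$ of $v^*$, we have $\|(\partial_zP_1)^{-1}\|\le2\nu^2/h$. For $\|u-u^*\|\le\alpha^4$, the contraction principle gives a continuous solution $z(u)$ of $P_1(u,z)=0$ with

$$\|z(u)-z^*\|\le\frac{\|u-u^*\|}{100\tau}\le\frac{\alpha^3}{100}.$$

We approximate it by Ulm's iteration [22]:

$$\begin{gathered}z_0=0,\qquad H_0=\partial_zP_1(u,0)^{-1},\\ z_{l+1}=z_l-H_lP_1(u,z_l),\qquad H_{l+1}=2H_l-H_l\,\partial_zP_1(u,z_{l+1})H_l.\end{gathered}$$

The formulas of this iteration do not depend on $v^*$. Put

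$$e_l=\|z_l-z(u)\|,\qquad a_l=\|I-H_l\,\partial_zP_1(u,z_l)\|+\frac{e_l}{25\tau}.$$

Then $e_0\le2\tau$ and $a_0\le1/4$. As long as $e_l\le2\tau$ and $a_l\le1/4$, we have $M\|H_l\|\le1/(50\tau)$, and Taylor's formula gives $e_{l+1}\le a_le_l$. Also

$$I-H_{l+1}\partial_zP_1(u,z_{l+1})=\big(I-H_l\,\partial_zP_1(u,z_{l+1})\big)^2$$

has norm at most $a_l^2$. Hence $a_{l+1}\le2a_l^2$, and induction yields $e_l\le2^{-2^l}$.

Take the least $l$ with $2^{-2^l}\le\alpha^7$, and define

$$\psi(u)=\Gamma_2(u,z(u)),\qquad\tilde\psi(u)=\Gamma_2(u,z_l(u)).$$

On the ball $\|u-u^*\|\le\alpha^4$, we have $\|\tilde\psi-\psi\|\le\alpha^6$. By (a) and (b),

$$\|\Gamma(v)-\Gamma(v')\|\ge\tfrac12\alpha\|v-v'\|\quad\text{for }v,v'\text{ within }\alpha^3\text{ of }v^*. \tag{13}$$

Thus $\psi$ is injective on the ball, vanishes at its center, and has norm at least $\alpha^5/2$ on its boundary. Its Brouwer degree at zero is $\pm1$. Consequently $\tilde\psi$ takes every value of norm at most $\alpha^6$ inside the ball.

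The balls belonging to different zeros are disjoint. If $u$ belonged to two of them, the two values of $z(u)$ would be the limit of the same sequence $z_l(u)$. The two zeros would then be within $\alpha^3$ of each other, and hence equal by (13).

Finally, $(u,z_0,H_0)$ is rational in $u$, with a common denominator and degrees at most $4\nu$. One step of the iteration is a polynomial map of degree at most 17 in $(u,z,H)$. Hence $\tilde\psi$ is a single rational map with degrees at most

$$32\nu^2\,17^l\le\big(\nu\log(1/\alpha)\big)^C,$$

whose denominator does not vanish on any of the balls. By Sard's theorem, it has a regular value of norm at most $\alpha^6$. Each ball contains a preimage of this value. After clearing the denominator, Bézout's theorem bounds the number of balls by $(\nu\log(1/\alpha))^{Ck}$. Multiplying by $\nu^{2k}$ proves the lemma. $\square$

### 5.2 Reduction of the numerical corank

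For a $C^1$ map $\Psi$ on $\mathcal M$, let $\operatorname{Jac}\Psi$ be the product of the $N$ singular values of its differential on the tangent space. We use the area formula [12, Sect. 3.2]. For a Borel set $\Omega\subset\mathcal M$, a map $\Psi$ into $\mathbf R^N$ and a nonnegative Borel function $\gamma$, it states that

$$\int_\Omega\gamma(\Psi(v))\operatorname{Jac}\Psi(v)\,dv=\int_{\mathbf R^N}\gamma(a)\,\big|\Omega\cap\Psi^{-1}(a)\big|\,da.$$

**Theorem 1** *Let $1\le j\le J$, $h=h_{j-1}$ and $\beta=h^6$. Fix an integer $d\ge0$, a point $\bar x$ with $\|\bar x\|\le2$, and any $\bar\theta$. Let $\theta'\sim\mathrm N(\bar\theta,\beta^2I_N)$. Then the probability that some $v\in\mathcal M$ satisfies $\Phi(v)=\theta'$ and*

$$\begin{gathered}\|x\|\le3/2,\qquad\|x-\bar x\|\le Q^{12}h^3,\qquad\|\lambda\|\le\rho/2,\qquad\|S\|\le Q,\\ d(v,h)\le d,\qquad d(v,h^{16})>d/r\end{gathered} \tag{14}$$

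*is at most $2\Lambda/Q^2$.*

*Proof* Let $\Omega$ be the set of $v\in\mathcal M$ that satisfy (14) and $\|\Phi(v)-\bar\theta\|\le Q\beta$. Chebyshev's inequality gives $\Pr(\|\theta'-\bar\theta\|>Q\beta)\le\Lambda/Q^2$. It therefore suffices to prove $\Pr(\theta'\in\Phi(\Omega))\le Q^{-2}$. We may assume that $\Omega$ is nonempty, and then $d\ge1$. Put $\eta=h^8$, and use this value in (12).

We first show that $\Omega$ lies near an affine subspace. Fix $v_0\in\Omega$. For $v\in\Omega$, (11) and (14) give

$$\|x-x_0\|+\|S-S_0\|+\|F(v)-F(v_0)\|\lesssim h^3.$$

Since $F$ is affine in $\lambda$ for fixed $(x,S)$, it follows that $\|F'(v_0)(v-v_0)\|\lesssim h^3$. Let $U$ be $v_0$ plus the span of the right singular vectors of $F'(v_0)$ whose singular values are at most $h$. Then

$$\dim U\le d,\qquad\operatorname{dist}(v,U)\lesssim h^2\quad(v\in\Omega). \tag{15}$$

Next, replace $f$ and $G$ in $F$ by their Taylor polynomials of degree four at $\bar x$. This gives a polynomial map $\tilde F=(\tilde F_1,S\circ Z)$ of degree at most four. Put $\tilde\Phi=-\tilde F_1$. On $\Omega$, the differences $\Phi-\tilde\Phi$, $\Phi'-\tilde\Phi'$ and $F'-\tilde F'$ are $O_Q(h^9+\mu)$, so their norms are at most $\eta$. In particular, the density $\gamma$ of $\theta'$ satisfies $\gamma(\Phi(v))\le2\gamma(\tilde\Phi(v))$ on $\Omega$.

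We now compare $\Phi$ with the map $\Psi=(\tilde\Phi,h^7\Xi)$. Give the tangent space at $v\in\Omega$ the norm $\|\Xi'(v)\Delta v\|$, which dominates $\|\Delta v\|$. Let $a_l$ and $\tilde a_l$ be the ordered singular values of $\Phi'$ and $\tilde\Phi'$ in this norm. Those of $\Psi'$ are $b_l=(\tilde a_l^2+h^{14})^{1/2}$. For every $l$,

$$a_l\le\tilde a_l+\eta\le(1+h)b_l.$$

Let $k\ge1$ be the least integer greater than $d/(2r)$. By Lemma 2 and (14), at least $k$ indices satisfy $a_l\lesssim\eta\le hb_l$. The ratio of two Jacobians does not depend on the inner product of the tangent space. Hence $\operatorname{Jac}\Phi\le h^{k/2}\operatorname{Jac}\Psi$ on $\Omega$. The area formula and the Cauchy–Binet formula now give

$$\Pr(\theta'\in\Phi(\Omega))\le2h^{k/2}\sum_{i=0}^Nh^{7i}\sum_{\substack{|I|=i\\|I'|=N-i}}\int_\Omega\gamma(\tilde\Phi)\operatorname{Jac}(\tilde\Phi_{I'},\Xi_I)\,dv. \tag{16}$$

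Here $I$ and $I'$ are sets of coordinates. For each $i$ there are at most $(3N^2)^i\le Q^i$ pairs.

Fix such a pair. Let $\Omega'$ be the part of $\Omega$ where $\operatorname{Jac}(\tilde\Phi_{I'},\Xi_I)\ge\mu^{2N}$. The map $v\mapsto(x,y,Z-S)$ is injective on $\mathcal M$, and by (10) it does not shorten tangent vectors. Thus $\Omega$ has volume at most $Q^{CN}$. Since $\gamma\le\beta^{-N}$, the integral over $\Omega\setminus\Omega'$ is at most one.

The points of $\Omega'$ where $(\tilde\Phi_{I'},\Xi_I)$ has a given value $(a',a)$ are zeros of the square system

$$\Gamma=(P,R),\qquad P(v)=\big(\tilde\Phi_{I'}(v)-a',\ S\circ Z-\mu I\big),\qquad R(v)=\Xi_I(v)-a.$$

At these points, the bound on the singular values of (9) gives $|\det\Gamma'|\ge\mu^{3N}$. On the unit ball about each of them, the first two derivatives of $P$ are $O_Q(1)$, and those of $\Gamma$ have norm at most $1/\mu$. Therefore $\sigma_{\min}(\Gamma')\ge\alpha:=\mu^{5N}$ at the zeros. Up to signs, $P'$ is $\tilde F'$ with $i$ rows deleted, so at least $\nu-d-i$ of its singular values are $\ge h/2$. The map $R$ has the common denominator $\det(I+Y^2)$ and degrees at most $2p+1$.

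By (15), Lemma 3 applies with $h/2$ in place of $h$. By (5), $\nu\log(1/\alpha)\le r^2Q^3$. For large $r_0$, each value thus has at most

$$(r^2Q^3)^{C(d+i)}\le Q^{r(d+i)/10}$$

preimages in $\Omega'$.

We have $\gamma(\tilde\Phi)\le\beta^{-i}\gamma_{I'}(\tilde\Phi_{I'})$, where $\gamma_{I'}$ is the marginal density. Moreover, $\Xi_I(\Omega)$ lies in a set of volume at most $Q^{Ci}$. The area formula bounds the integral over $\Omega'$ by $\beta^{-i}Q^{Ci}Q^{r(d+i)/10}$. Since $h^7/\beta=h\le Q^{-r^2}$, the sum over $i$ in (16) is dominated by a geometric series. Using $d<2rk$, we obtain

$$\Pr(\theta'\in\Phi(\Omega))\le8h^{k/2}Q^{rd/10}\le8h^{k/2-k/5}\le Q^{-2}.\qquad\square$$

## 6 Complexity and superlinear convergence

### 6.1 The random walk phase

We first study a *reference law*, under which $\theta^\circ\sim\mathrm N(0,\sigma^2I_N)$ is independent of $K$ and of all $\xi_k$ and $\zeta_{j,i}$. Under this law we let Steps 1 and 2 run for all $k\ge0$. The resulting sequence is independent of $K$.

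**Lemma 4** *Under the reference law, the following hold with probability at least $1-2\Lambda^{-3}-2/Q$:*

$$\|\theta_K\|\le\Lambda^{-2},\qquad\|\nabla\phi(x_K,\theta_K)\|\le\mu^5,\qquad\nabla^2\phi(x_K,\theta_K)\succ2\kappa I, \tag{17}$$

$$\|x_K-x_{K-t_j}\|\le Q^{11}h_{j-1}^3\qquad(1\le j\le J). \tag{18}$$

*Proof* By Chebyshev's inequality, the first condition in (17) fails with probability at most $2\Lambda^{-3}$.

Put $V_k=\mathbb E\,\phi(x_k,\theta_k)$. Lemma 1 gives $|V_k|\le Q^2$ for $k\le3T$. Among any $T$ consecutive indices $k$, the proportion with $\lfloor(k+t)/t_j\rfloor\ne\lfloor k/t_j\rfloor$ is at most $t/t_j$. Since $\beta_j=t_j\delta^2$, the average over these indices satisfies

$$\frac1T\sum_k\mathbb E\|\zeta_{k+t}-\zeta_k\|\le J\sqrt{2N}\,t\delta^2\le Qt\delta^2. \tag{19}$$

Call $k$ *bad* if, at time $k$, the first condition of (17) holds and one of the other two fails. In that case $\|x_k\|\le1$ by Lemma 1, so all three trial points enter the list. If the gradient condition fails, the gradient step lowers $\phi(\cdot,\theta_k)$ by at least $\mu^{12}/2\ge\delta^2/(8\kappa)$. If the Hessian condition fails, put $a=\delta/(2\kappa)$. The smaller of the two values of $\phi(x,\theta_k)+\xi_{k+1}^Tx$ at $x=x_k\pm au_k$ is at most

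$$\phi(x_k,\theta_k)+\xi_{k+1}^Tx_k-a\big|(\nabla\phi(x_k,\theta_k)+\xi_{k+1})^Tu_k\big|+\kappa a^2+\tfrac16\mu^{-3}a^3.$$

The vector $\xi_{k+1}$ is independent of $\theta_k$ and of the enlarged list. The conditional mean of the absolute value is therefore at least $\delta\sqrt{2/\pi}$. Again the expected decrease is at least $\delta^2/(8\kappa)$. When $k$ is not bad, we use the point $x_k$ itself. Since $\phi(x,\cdot)$ is $Q$-Lipschitz, we conclude that

$$V_{k+1}\le V_k-\frac{\delta^2}{8\kappa}\Pr(k\text{ is bad})+Q\,\mathbb E\|\zeta_{k+1}-\zeta_k\|.$$

Averaging over $T<k\le2T$, and using (19) and $1/T=Q^6\delta^2$, gives

$$\Pr(K\text{ is bad})\le8\kappa(2Q^8+Q^2)\le1/Q.$$

To prove (18), let $t=t_j$, $\xi'=\xi_{k-t+1}+\dots+\xi_k$ and $\xi''=\xi_{k+1}+\dots+\xi_{k+t}$. Both $x_{k-t}$ and $x_k$ stay in the list, and $\phi(x_k,\theta_k)\le\phi(x_{k-t},\theta_k)$. Hence

$$\begin{aligned}\phi(x_{k+t},\theta_{k+t})\le{}&\phi(x_{k-t},\theta_{k-t})+\langle\xi',x_{k-t}\rangle+\min\{\langle\xi'',x_{k-t}\rangle,\langle\xi'',x_k\rangle\}\\&+Q\|\zeta_k-\zeta_{k-t}\|+Q\|\zeta_{k+t}-\zeta_k\|.\end{aligned}$$

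The term containing $\xi'$ has mean zero. The minimum has mean $-\sqrt{\beta_j/(2\pi)}\;\mathbb E\|x_k-x_{k-t}\|$. Taking expectations and averaging over $k$, we obtain

$$\sqrt{\frac{\beta_j}{2\pi}}\;\mathbb E\|x_K-x_{K-t}\|\le\frac{4tQ^2}T+2Q^2\beta_j\le5Q^8\beta_j.$$

Since $\sqrt{\beta_j}=h_{j-1}^3$, Markov's inequality shows that (18) fails with probability at most $13JQ^{-3}\le1/Q$. $\square$

### 6.2 The Newton phase

The next lemma is a quantitative version of the local argument in [23, Sect. 5]. It also derives the regularity of the limit.

**Lemma 5** *Let $h=h_J$ and $\theta_K=\theta$. Suppose that (17) holds and that $\sigma_{\min}(J_S(w_0))\ge h/2$. Then Step 3 generates interior points that converge with Q-order at least $3/2$ to a regular KKT point $w^*$ of (2), and $\|w_i-w^*\|\le2^{-(3/2)^i}$ for all $i\ge0$.*

*Proof* Lemma 1 gives $\|x_K\|\le1$ and $\|\lambda(x_K,\theta)\|\le2\Lambda^2$. By (6), $w_0$ is interior and $\|r_S(w_0,\mu_0)\|\le\mu_0/2$. On the ball $\|w-w_0\|\le h^2$, the Lipschitz constant of $J_S$ is $\lesssim1$, so $\|J_S(w)^{-1}\|\le4/h$.

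Suppose that $w_i$ is an interior point of this ball with $\|r_S(w_i,\mu_i)\|\le\mu_i/2$. Its Newton step satisfies $\|\Delta w\|\lesssim\mu_i/h$. The steps taken so far therefore have total length $\lesssim\mu/h=h^7$, and the next iterate stays in the ball. Moreover, $\|\Delta w\|^2\lesssim h^2\mu_{i+1}$. For $0\le t\le1$ and $\mu(t)=(1-t)\mu_i+t\mu_{i+1}$, Taylor's formula gives

$$\|r_S(w_i+t\Delta w,\mu(t))\|\le(1-t)\frac{\mu_i}2+t^2Q^C\|\Delta w\|^2\le\frac{\mu(t)}2.$$

Thus $(X+B)\circ Z\succ0$ along the step. Neither factor can become singular, so both stay positive definite. This completes the induction.

The iterates converge to a KKT point $w^*$, with $\|w_i-w^*\|\lesssim\mu_i/h$. In particular, $\|w_i-w^*\|\le\mu_i^{1/2}\le2^{-(3/2)^i}$. Since $\|r_S(w_i,0)\|\ge\mu_i/2$, we also have $\mu_i\lesssim\|w_i-w^*\|$. This proves the claim on the order.

A nonzero pair violating (R2) would give a null vector $(0,\Delta y,\Delta Z)$ of $J_S(w^*)$. Hence (R2) holds. Next let $e$ be a common unit eigenvector of $X^*$ and $Z^*$, with eigenvalues $s$ and $z$. Solve $J_S(w^*)\Delta w=(0,0,ee^T)$, and multiply the last equation by $e^T$ and $e$. We obtain $1\lesssim(s+z)/h$. This proves (R1), and also $\|(X^*)^\dagger\|\lesssim1/h$.

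It remains to prove (R3). Let $u$ be a unit vector as in (R3), let $D=\mathcal A(x^*)u$, and put

$$W=\big(I-\tfrac12X^*(X^*)^\dagger\big)D(X^*)^\dagger.$$

Then $D=WX^*+X^*W^T$ and $\|W\|\lesssim1/h$. The second term of (3) equals

$$\Sigma:=2\operatorname{tr}(Z^*WX^*W^T).$$

The bound on $J_S(w_0)$ implies $\|\nabla g(x_K)\Delta y\|\ge h\|\Delta y\|/2$ for all $\Delta y$. Since $\|w_0-w^*\|\lesssim h^7$, there is $u_0=u+O_Q(h^6)$ with $\nabla g(x_K)^Tu_0=0$.

Let $Z_0$ be the matrix component of $w_0$, and put $S_0=\mu Z_0^{-1}$. By (6), $S_0=X^*+O_Q(h^7)$. Hence

$$D_0:=\mathcal A(x_K)u_0=WS_0+S_0W^T+O_Q(h^6).$$

In the norm $|D|^2=\mu^{-1}\operatorname{tr}(Z_0DZ_0D)$, the remainder has size $\lesssim h^2$, while

$$|WS_0+S_0W^T|^2=2\operatorname{tr}(Z_0WS_0W^T)+2\mu\operatorname{tr}(W^2)=\Sigma+O_Q(h^5).$$

As $\Sigma\lesssim h^{-2}$, it follows that $|D_0|^2=\Sigma+O_Q(h)$. Applying (7) and (17) to $u_0$ gives

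$$u^T\nabla_x^2L(w^*)u+\Sigma\ge2\kappa-Q^Ch\ge\kappa>0.\qquad\square$$

We can now prove the main result.

**Theorem 2** *Suppose that (B1)–(B4) hold. With probability at least $1-\Lambda^{-2}$ over $\theta$ and the random choices of Algorithm smoothedSDPIP, the points $w_i$ are interior and converge with Q-order at least $3/2$ to a KKT point $w^*$ of (2), with*

$$\|w_i-w^*\|\le2^{-(3/2)^i}\qquad(i\ge0).$$

*On this event, $w^*$ satisfies strict complementarity, nondegeneracy and second order sufficiency, so $x^*$ is a strict local minimizer of (2). Steps 0–2 always take at most*

$$(1/\sigma)^{\,C_0\,64^{\sqrt{\log_2q}}}$$

*operations, where $C_0$ is an absolute constant.*

*Proof* We first work under the reference law, regarding $\theta_K$ as the input. Assume (17) and (18). By Lemma 1, $\nabla^2\phi(\cdot,\theta_K)\succeq\kappa I$ on the ball of radius $\mu^4$ about $x_K$. Since $\mu^5<\kappa\mu^4/2$, this ball contains a stationary point $\hat x$. Let $\hat v\in\mathcal M$ be the associated point in (11). Lemma 1 and (6) show that

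$$\Phi(\hat v)=\theta_K,\qquad\|\hat x\|\le3/2,\qquad\|\hat\lambda\|\le3\Lambda^2\le\rho/2,\qquad\|\hat S\|\le Q.$$

By (18), we also have $\|\hat x-x_{K-t_j}\|\le Q^{12}h_{j-1}^3$ for every $j$.

The vectors $\Delta v=(u,0,0,0)$ with $G'(\hat x)u=0$ form a subspace of codimension at most $3q$. On it, (7) gives $u^T\nabla_x^2L\,u\ge\kappa\|u\|^2$, and hence $\|F'(\hat v)\Delta v\|\ge\kappa\|\Delta v\|$. Since $h_0<\kappa$, we have $d(\hat v,h_0)\le3q$.

Put $d_j=\lfloor3q/r^j\rfloor$, and fix $1\le j\le J$. Condition on $K$ and on all the other underlying random variables except $\zeta_{j,\lfloor K/t_j\rfloor}$. The point $\bar x=x_{K-t_j}$ is then determined, because the excepted vector is not used up to time $K-t_j$. The conditional law of $\theta_K$ is Gaussian with covariance $\beta_j^2I$. Theorem 1 with $d=d_{j-1}$ excludes all solutions satisfying (14), outside an event of probability at most $2\Lambda/Q^2$.

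The union of these $J$ events has probability at most $1/Q$. Outside this union, and under (17) and (18),

$$d(\hat v,h_{j-1})\le d_{j-1}\quad\Longrightarrow\quad d(\hat v,h_j)\le d_j\qquad(1\le j\le J).$$

Since $d_J=0$, we obtain $\sigma_{\min}(F'(\hat v))>h_J$. Write $w_0=(x_K,y_0,Z_0)$. The point $(x_K,y_0,X(x_K)+B,Z_0)$ differs from $\hat v$ by $O_Q(\mu)$. By (4), $\sigma_{\min}(J_S(w_0))\ge h_J/2$, and Lemma 5 applies. Under the reference law, the failure probability is thus at most $2\Lambda^{-3}+3/Q$.

Now consider the actual law. Given the random choices of the algorithm, we have $\theta^\circ\sim\mathrm N(-\Delta,\sigma^2I)$, where

$$\Delta=(\xi_1+\dots+\xi_K,0,0)+\zeta_K.$$

The total variation distance between the actual law and the reference law is therefore at most

$$\mathbb E\|\Delta\|/\sigma\le\Lambda Q^{-2}\le1/Q.$$

The actual failure probability is at most $2\Lambda^{-3}+4/Q\le\Lambda^{-2}$.

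Finally, the list has at most $6T+1$ points and is searched at most $2T+1$ times. Steps 0–2 thus take at most $Q^CT^2$ operations. We have $T\le Q^{112r^216^J}$ and $Q\le\sigma^{-2}$, and (5) gives $r^216^J=O(64^{\sqrt{\log_2q}})$. This proves the operation bound. $\square$

## 7 Concluding remarks

For perturbed problems satisfying (B1)–(B4), we have shown that a regular local minimizer exists with high probability and that its region of superlinear convergence can be reached in $(1/\sigma)^{q^{o(1)}}$ operations. The exponent reflects a balance. Each application of Theorem 1 divides the numerical corank by $r$ and raises the threshold to a fixed power, while the first threshold has an exponent polynomial in $r$.

The constraint qualification is used only to bound $\lambda(x_K,\theta)$. Without (B3), the same proof shows that, with the stated probability, either the conclusion of Theorem 2 holds or the computed pair $(x_K,\lambda(x_K,\theta))$ violates the inequality in (B3).

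We have not shown that the exponent is optimal, and we have not analyzed rounding errors. It is also open whether a comparable bound holds for the line search method of [24] without a random walk phase.
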